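\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{tw}{Theorem}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{co}{Corollary}[section]
\newtheorem{cond}{Condition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\MI}{\operatorname{MI}}
\newcommand{\as}{\xrightarrow{a.s.}}

\title{Boundary effects in the ergodic theorem\\ for near-maximum insurance claims}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let claim sizes form a strictly stationary sequence and let $k_n/n\to1$. Dembi\'nska and Buraczy\'nska (2019) proved, under two no-atom conditions, that the proportion of claims in an interval just below the $k_n$th order statistic converges almost surely. We replace the interval by an arbitrary Borel region and, for every strictly stationary sequence, bound the asymptotic difference between the proportion and the conditional probability of the same random region. For bounded claims the bound is the larger of the masses given to the boundary of the region by two atomless measures. These come from the singular parts of the laws of a claim given the remote past and given the remote future. It follows that for intervals the proportion always converges, and we find all bounded Borel weights with this property. If the two measures vanish, as they do for absolutely regular and for non-deterministic Gaussian sequences, the difference tends to zero for every Borel region. Exponential strong mixing does not suffice for this. For unbounded claims the limit for a bounded interval is zero, and we give an exact integral test for its speed, measured by a continuous monotone function of the order statistic, over all ergodic sequences with a given marginal law.
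\end{abstract}

\section{Introduction}\label{sec1}

The size of the largest claim says little about a portfolio unless one also knows whether this claim stands alone. Counts of observations close to the sample maximum were studied by Pakes and Steutel (1997). Li and Pakes (2001) brought them into risk theory, and Hashorva (2003) allowed the claims to be dependent. For independent data there is by now a detailed distribution theory; see Balakrishnan and Stepanov (2005), Nagaraja et al.\ (2015) and Daly (2025).

Let the random variables (rv's) $X_1,X_2,\ldots$ be the claim sizes, and let $X_{1:n}\le\cdots\le X_{n:n}$ be the first $n$ of them in increasing order. For $a>0$ put
\[
K(k,n,a)=\sum_{i=1}^n I(X_{k:n}-a<X_i<X_{k:n}).
\]
The choice $k=n$ gives the number of near-maximum claims. More generally, we consider ranks $k_n$ such that
\begin{equation}\label{rank}
1\le k_n\le n\quad\text{and}\quad k_n/n\to1.
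\end{equation}
Suppose that $\X=(X_n,n\ge1)$ is strictly stationary. Let $\mu$ be the conditional law of $X_1$ given the invariant sigma-field, and let $\Gamma\le\infty$ be the right endpoint of the support of $\mu$. The main result of Dembi\'nska and Buraczy\'nska (2019, Theorem~3.3) says that if
\begin{equation}\label{noatom}
\PP(X_1=\Gamma)=0\quad\text{and}\quad\PP(X_1=\Gamma-a)=0,
\end{equation}
then
\begin{equation}\label{old}
K(k_n,n,a)/n\as\mu\big((\Gamma-a,\infty)\big).
\end{equation}
We know of no more general result for these ranks. It has three limitations. Condition \eqref{noatom} excludes claims capped by a policy limit. The neighborhood of the order statistic has to be an interval. Finally, when $\Gamma=\infty$ the conclusion is only that the count is $o(n)$.

In this paper we address all three. For a bounded Borel function $f:\R\to\R$ define
\[
K_f(k,n)=\sum_{i=1}^n f(X_{k:n}-X_i),
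\]
and write $K_A$ when $f$ is the indicator of a Borel set $A$. Thus $K(k,n,a)=K_{(0,a)}(k,n)$. To every strictly stationary sequence we attach two atomless random measures $\sigma^+,\sigma^-\le\mu$. They record the part of the law of a claim that is singular with respect to $\mu$ when the remote past, respectively the remote future, is known. Our main result, Theorem~\ref{main}, needs only stationarity and \eqref{rank}. For indicators it states that, almost surely on $\{\Gamma<\infty\}$,
\begin{equation}\label{new}
\limsup_{n\to\infty}\Big|\frac{K_A(k_n,n)}{n}-\mu(X_{k_n:n}-A)\Big|\le\max_\pm\sigma^\pm(\Gamma-\partial A).
\end{equation}
So the boundary of the region is felt only through $\sigma^\pm$, which may be zero even when $\mu(\Gamma-\partial A)=1$. We draw two consequences.
\begin{itemize}
\item The proportion $K(k_n,n,a)/n$ converges almost surely for every strictly stationary sequence, without \eqref{noatom}. A bounded Borel weight $f$ shares this property if and only if it has a left limit at every point of $(0,\infty]$ (Theorem~\ref{weights} and Corollary~\ref{interval}).
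\item If $\sigma^+=\sigma^-=0$, the difference in \eqref{new} tends to zero for every Borel set, uniformly over all ranks. If also $\mu$ has a density, then $K_A(k_n,n)/n\to\mu(\Gamma-A)$ on $\{\Gamma<\infty\}$, with no condition on $\partial A$ (Theorem~\ref{borel}).
\end{itemize}
The requirement $\sigma^\pm=0$ is not a mixing condition. It holds for all non-deterministic Gaussian sequences, whatever their memory, and it fails for some exponentially strongly mixing Markov chains. For ergodic Markov chains it is also necessary, if arbitrary Borel functions of the pair $(X_{k:n},X_i)$ are admitted as weights (Theorem~\ref{markov}).

The case $\Gamma=\infty$ is taken up in Theorem~\ref{speed}. Given a marginal law with infinite right endpoint and a continuous non-decreasing $g\ge0$, an integral test decides whether $g(X_{k_n:n})K(k_n,n,a)/n\to0$ almost surely for all stationary ergodic sequences with that marginal.

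Regions other than intervals were considered by Dembi\'nska (2012) for independent observations, whose law may be discontinuous, and by Dembi\'nska (2017) for central order statistics of stationary sequences. Those results place conditions on the boundary of the region. We claim no novelty for the independent case of Corollary~\ref{interval}. A related problem is the strong law for $U$-statistics with bounded kernels. Aaronson et al.\ (1996) proved it for ergodic sequences when the kernel is almost everywhere continuous or the sequence is absolutely regular. They also showed that it can fail, using a null set that carries the pairs of observations, and we borrow this idea in Section~\ref{sec5}. A $U$-statistic averages over the reference observation, whereas ours is a single claim selected by its rank, so we need an estimate that is uniform in it. We replace the summands by conditional expectations and average conditional densities in $L^1$, a device from density estimation for ergodic data (Gy\"orfi 1981; Gy\"orfi and Masry 1990). Here it is used in both directions of time, and the conditional laws may have singular parts.

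Section~\ref{sec2} defines $\sigma^\pm$ and collects three lemmas. The main results are proved in Section~\ref{sec3}. Section~\ref{sec4} passes to a random number of claims and to their total value. Section~\ref{sec5} contains examples and counterexamples.

We use the following notation. $I(\cdot)$ is an indicator, $\partial A$ is the boundary of $A$, $x-A=\{x-d:d\in A\}$ and $x^+=\max(x,0)$. A distribution function and its measure are denoted by the same letter, and $\|\nu\|$ is the total variation norm of a signed measure $\nu$. We set $\infty-y=\infty$ for real $y$, so that $(\Gamma-a,\Gamma)$, $\{\Gamma\}$ and $\{\Gamma-a\}$ contain no real number when $\Gamma=\infty$. A supremum of non-negative numbers over the empty set is $0$. Almost surely is abbreviated to a.s.

\section{Preliminaries}\label{sec2}

Almost sure statements about $\X$ depend only on its law. In the proofs we may therefore regard $\X$ as part of the coordinate process $(X_n,n\in\Z)$ on $\R^{\Z}$, with a measure $\PP$ preserved by the shift $T$. Let $\II$ be the sigma-field of $T$-invariant events, and put
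\[
\mathcal P_t=\II\vee\sigma(X_i:i\le t),\qquad \mathcal Q_t=\II\vee\sigma(X_i:i\ge t).
\]
It is standard that adjoining $\II$ adds only null sets here. In particular, $\II$-measurable objects are a.s.\ functions of the original one-sided sequence. If $\nu$ is a random finite measure on $\R$, then $\E(\nu|\mathcal G)$ denotes its integral with respect to a regular conditional probability given $\mathcal G$.

The sequence is absolutely regular if $\beta(\ell)\to0$, where $\beta(\ell)$ is the supremum over events of the difference between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge\ell}$ and the product of their laws. Such a sequence is ergodic; see Bradley (2005).

Let $\mu$ be a regular conditional law of $X_0$ given $\II$. Then $\mu\circ T=\mu$, and $\mu$ is also a conditional law of each $X_i$. Let $\Gamma$ be the right endpoint of its support, and put $p=\mu(\{\Gamma\})$. The rv $\Gamma$ is the one denoted by $\gamma_1(X_1|\II^{\X})$ in Dembi\'nska and Buraczy\'nska (2019). The convergence in our first lemma is due to Buraczy\'nska and Dembi\'nska (2018).

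\begin{lem}\label{order}
With probability one, the following holds for every $(k_n)$ satisfying \eqref{rank}. We have $X_{k_n:n}\to\Gamma$. If $p>0$, then $X_{k_n:n}=\Gamma$ for all large $n$. If $p=0$, then $X_{k_n:n}<\Gamma$ for all $n$.
\end{lem}

\begin{proof}
Conditioning on $\II$ gives $\PP(X_i>\Gamma)=0$ and $\PP(X_i=\Gamma,\,p=0)=0$. By the ergodic theorem, a.s.\ the frequency of $\{X_i=\Gamma\}$ tends to $p$, and for each rational $r$ the frequency of $\{X_i>r\}$ tends to $\mu((r,\infty))$. The last limit is positive when $r<\Gamma$. Since $n-k_n=o(n)$, the assertions follow.
\end{proof}

\begin{df}\label{defsigma}
For $\ell\ge1$, let $\pi^+_\ell$ and $\pi^-_\ell$ be regular conditional laws of $X_0$ given $\mathcal P_{-\ell}$ and given $\mathcal Q_\ell$, respectively. Write their Lebesgue decompositions with respect to $\mu$ as
\[
\pi^\pm_\ell(dy)=q^\pm_\ell(y)\,\mu(dy)+s^\pm_\ell(dy),\qquad s^\pm_\ell\perp\mu,
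\]
and set
\[
\sigma^\pm_\ell=\E(s^\pm_\ell|\II),\qquad \sigma^\pm=\lim_{\ell\to\infty}\sigma^\pm_\ell .
\]
\end{df}

By Doob's theorem on densities of kernels (Dellacherie and Meyer 1982, V.58), $q^\pm_\ell$ can be chosen jointly measurable in $(\omega,y)$. Hence $s^\pm_\ell$ is a random measure. The next lemma shows that the limit exists setwise.

\begin{lem}\label{sigma}
Almost surely $\mu\ge\sigma^\pm_1\ge\sigma^\pm_2\ge\cdots$, and the measures $\sigma^\pm_\ell$ have no atoms.
\end{lem}

\begin{proof}
By symmetry we consider the sign $+$ and omit it. Since $\E(\pi_\ell|\II)=\mu$, we have $\sigma_\ell\le\mu$. Next,
\[
\pi_{\ell+1}=\E(q_\ell\mu|\mathcal P_{-\ell-1})+\E(s_\ell|\mathcal P_{-\ell-1}).
\]
The first term is absolutely continuous with respect to $\mu$, because $\mu$ is $\mathcal P_{-\ell-1}$-measurable. Thus $s_{\ell+1}\le\E(s_\ell|\mathcal P_{-\ell-1})$, and conditioning on $\II$ gives $\sigma_{\ell+1}\le\sigma_\ell$.

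The set of atoms of $\mu$ is an $\II$-measurable random set. It has $s_\ell$-measure zero because $s_\ell\perp\mu$, so it has $\sigma_\ell$-measure zero. Outside this set $\sigma_\ell$ has no atoms, since $\sigma_\ell\le\mu$.
\end{proof}

The last lemma is a form of the ergodic theorem for Banach-valued rv's of Mourier (1953). We include a proof because our reference measure is random.

\begin{lem}\label{banach}
Let $\nu(dy)=q(y)\mu(dy)$, where $q\ge0$ is jointly measurable and $\|\nu\|\le1$. Then
\[
\Big\|\frac1n\sum_{i=1}^n\nu\circ T^i-\E(\nu|\II)\Big\|\as0 .
\]
\end{lem}

\begin{proof}
Fix $\varepsilon>0$. Finite sums $q'(\omega,y)=\sum_r u_r(\omega)I(y\in B_r)$, with bounded rv's $u_r$ and Borel sets $B_r$, are dense in $L^1$ of the measure $\PP(d\omega)\mu(\omega,dy)$. Choose one such that $\nu'=q'\mu$ satisfies $\E\|\nu-\nu'\|<\varepsilon$. As $\mu\circ T=\mu$, the assertion for $\nu'$ follows from the ergodic theorem for the finitely many $u_r$. By the triangle inequality and the ergodic theorem for $\|\nu-\nu'\|$, the upper limit in the assertion for $\nu$ is a.s.\ at most $2\E(\|\nu-\nu'\|\,|\II)$. Its expectation is therefore at most $2\varepsilon$, and $\varepsilon$ is arbitrary.
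\end{proof}

Some of our results use the following condition. Sufficient criteria are given in Theorem~\ref{criteria}.

\begin{cond}\label{AC}
$\sigma^+=\sigma^-=0$ a.s.
\end{cond}

\section{Deterministic sample size}\label{sec3}

The order statistic $X_{k_n:n}$ depends on the whole sample, but it is equal to one of $X_1,\ldots,X_n$. We therefore start with an estimate that is uniform over the index of the reference claim.

\begin{lem}\label{key}
Let $\X$ be strictly stationary and let $U\subset\R$ be a Borel set. Let $h:\R^2\to[0,1]$ and $\phi_0,\phi_1:\R\to[0,1]$ be Borel functions such that $\phi_0\le\phi_1$ and
\[
\phi_0(y)\le h(x,y)\le\phi_1(y)\quad\text{for }x\in U,\ y\in\R.
\]
Then, a.s.,
\[
\limsup_{n\to\infty}\ \max_{j\le n:\,X_j\in U}\Big|\frac1n\sum_{i=1}^nh(X_j,X_i)-\int h(X_j,y)\,\mu(dy)\Big|
\le\max_\pm\int(\phi_1-\phi_0)\,d\sigma^\pm .
\]
\end{lem}

\begin{proof}
Fix $\ell\ge1$, and write $h_j=h(X_j,\cdot)$ and $\pi^\pm_{(i)}=\pi^\pm_\ell\circ T^i$. By stationarity, $\pi^+_{(i)}$ and $\pi^-_{(i)}$ are conditional laws of $X_i$ given $\mathcal P_{i-\ell}$ and given $\mathcal Q_{i+\ell}$, respectively.

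If $i\ge j+\ell$, then $X_j$ is $\mathcal P_{i-\ell}$-measurable. Hence the rv
\[
\xi_{ij}=h_j(X_i)-\int h_j\,d\pi^+_{(i)}
\]
is $\mathcal P_i$-measurable, is bounded by $1$ in absolute value, and satisfies $\E(\xi_{ij}|\mathcal P_{i-\ell})=0$. For fixed $j$, the $\xi_{ij}$ with $j+\ell\le i\le n$ and $i$ in a given residue class modulo $\ell$ are thus martingale differences. By the Azuma--Hoeffding inequality, their sum exceeds $n^{2/3}$ in absolute value with probability at most $2\exp(-n^{1/3}/2)$. The same is true for the indices $1\le i\le j-\ell$, taken in decreasing order, with $\pi^-_{(i)}$ and $\mathcal Q_i$ in place of $\pi^+_{(i)}$ and $\mathcal P_i$.

For each $n$ we have obtained at most $2\ell n$ sums, and for each $j$ fewer than $2\ell$ indices $i$ are left out. By the Borel--Cantelli lemma, a.s.\ for all large $n$ and all $j\le n$,
\begin{equation}\label{mart}
\Big|\sum_{i=1}^nh_j(X_i)-\sum_{i=1}^{j}\int h_j\,d\pi^-_{(i)}-\sum_{i=j+1}^n\int h_j\,d\pi^+_{(i)}\Big|\le2\ell n^{2/3}+2\ell .
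\end{equation}

If the averages of a sequence $(z_i)$ in a normed space converge to $z$, then
\[
\max_{0\le u\le v\le n}\Big\|\sum_{u<i\le v}(z_i-z)\Big\|=o(n).
\]
We use this in two ways. By Lemma~\ref{banach}, it applies in total variation to $z_i=(q^\pm_\ell\mu)\circ T^i$, with $z=\mu-\sigma^\pm_\ell$. By the ergodic theorem, it applies to the numbers $z_i=\int\phi_r\,d(s^\pm_\ell\circ T^i)$, with $z=\int\phi_r\,d\sigma^\pm_\ell$, for $r=0,1$.

Put $\delta^\pm_\ell=\int(\phi_1-\phi_0)\,d\sigma^\pm_\ell$. If $X_j\in U$, then $\phi_0\le h_j\le\phi_1$. Hence, a.s.\ and uniformly in such $j\le n$,
\begin{align*}
\sum_{i=j+1}^n\int h_j\,d\pi^+_{(i)}
&\le(n-j)\Big(\int h_j\,d(\mu-\sigma^+_\ell)+\int\phi_1\,d\sigma^+_\ell\Big)+o(n)\\
&\le(n-j)\Big(\int h_j\,d\mu+\delta^+_\ell\Big)+o(n).
\end{align*}
Exchanging the roles of $\phi_0$ and $\phi_1$ gives the lower bound $(n-j)(\int h_j\,d\mu-\delta^+_\ell)-o(n)$. In the same way, $\sum_{i\le j}\int h_j\,d\pi^-_{(i)}$ differs from $j\int h_j\,d\mu$ by at most $j\delta^-_\ell+o(n)$.

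Together with \eqref{mart}, this shows that the upper limit in the lemma is a.s.\ at most $\max(\delta^+_\ell,\delta^-_\ell)$. Let $\ell\to\infty$.
\end{proof}

For a bounded function $f$ and $d\in(-\infty,\infty]$, let
\[
\osc_f(d)=\inf_V\big(\sup_Vf-\inf_Vf\big),
\]
where $V$ runs over the open intervals containing $d$, or over the half-lines $(r,\infty)$ if $d=\infty$. We can now state the main result.

\begin{tw}\label{main}
Let $\X$ be strictly stationary and let $f$ be a bounded Borel function. With probability one, for every sequence $(k_n)$ satisfying \eqref{rank},
\begin{equation}\label{mainineq}
\limsup_{n\to\infty}\Big|\frac{K_f(k_n,n)}n-\int f(X_{k_n:n}-y)\,\mu(dy)\Big|\le\max_\pm\int\osc_f(\Gamma-y)\,\sigma^\pm(dy).
\end{equation}
In particular, for every Borel set $A$, inequality \eqref{new} holds a.s.\ on $\{\Gamma<\infty\}$.
\end{tw}

\begin{proof}
After an affine change we may assume that $0\le f\le1$. For an open interval $U$ with rational or infinite endpoints, put
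\[
\phi_0^U(y)=\inf_{x\in U}f(x-y),\qquad\phi_1^U(y)=\sup_{x\in U}f(x-y).
\]
These functions are semicontinuous because $U$ is open, so they are Borel. Apply Lemma~\ref{key} with $h(x,y)=f(x-y)$ to each of these countably many intervals. Fix an outcome outside the resulting null set and that of Lemma~\ref{order}.

Choose such intervals $U_1\supset U_2\supset\cdots$ that contain $\Gamma$ and have lengths tending to zero. If $\Gamma=\infty$, take $U_r=(r,\infty)$ instead. For each $r$ and all large $n$, the order statistic $X_{k_n:n}$ is one of the $X_j\in U_r$ with $j\le n$. Thus the left side of \eqref{mainineq} is at most $\max_\pm\int(\phi_1^{U_r}-\phi_0^{U_r})\,d\sigma^\pm$. The integrands decrease to $\osc_f(\Gamma-\cdot)$ as $r\to\infty$, which proves \eqref{mainineq}. For the last assertion, note that on $\R$ the oscillation of the indicator of $A$ is the indicator of $\partial A$.
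\end{proof}

\begin{rem}
The exceptional null set depends on $f$ but not on $(k_n)$, so the ranks may be chosen from the data. Moreover, \eqref{rank} was used only through the convergence of $X_{k_n:n}$. Hence \eqref{mainineq} holds for any ranks, for instance central ones, for which $X_{k_n:n}$ has a finite limit, with this limit in place of $\Gamma$.
\end{rem}

Since $\sigma^\pm$ have no atoms, countably many discontinuities of $f$ are harmless for every stationary sequence. This leads to a description of all bounded weights for which convergence is universal. We write $f(d-)$ for the left limit of $f$ at $d$, with $f(\infty-)=\lim_{x\to\infty}f(x)$.

\begin{tw}\label{weights}
For a bounded Borel function $f$, the following statements are equivalent.
\begin{description}
\item[(i)] $K_f(k_n,n)/n$ converges a.s.\ for every strictly stationary $\X$ and every $(k_n)$ satisfying \eqref{rank}.
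\item[(ii)] $K_f(n,n)/n$ converges a.s.\ for every sequence of independent and identically distributed claims.
\item[(iii)] $f(d-)$ exists for every $d\in(0,\infty]$.
\end{description}
When they hold, the limit in {\rm(i)} is
\[
W_f=I(p>0)\int f(\Gamma-y)\,\mu(dy)+I(p=0)\int f\big((\Gamma-y)-\big)\,\mu(dy).
\]
\end{tw}

\begin{proof}
Assume (iii) and let $\delta>0$. Every $d>0$ is the right endpoint of an open interval on which $f$ varies by at most $\delta$. That interval contains no point at which $\osc_f>\delta$. Hence the set $\{d>0:\osc_f(d)>\delta\}$ is countable, and so $\osc_f$ vanishes on $(0,\infty)$ outside a countable set. Also $\osc_f(\infty)=0$. By Lemma~\ref{sigma}, the measures $\sigma^\pm$ are atomless and are carried by $(-\infty,\Gamma)$. The right side of \eqref{mainineq} is therefore zero.

It remains to find the limit of $\int f(X_{k_n:n}-y)\mu(dy)$, for which we use Lemma~\ref{order}. If $p>0$, the integral equals $W_f$ for all large $n$. If $p=0$, then $\Gamma-y>0$ for $\mu$-almost every $y$, and $X_{k_n:n}-y$ tends to $\Gamma-y$ strictly from below. Dominated convergence again gives $W_f$. This proves (i), which clearly implies (ii).

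Suppose now that $f(d-)$ does not exist for some $d\in(0,\infty]$. Then there are $c\in\R$, $\delta>0$ and $0<d_1<d_2<\cdots\to d$ such that $f(d_r)\ge c+\delta$ for even $r$ and $f(d_r)\le c-\delta$ for odd $r$. Take independent claims with
\[
\PP(X_i=0)=1-\eta,\qquad\PP(X_i=d_r)=\eta2^{-r},\quad r\ge1,
\]
where $0<\eta<1$ and $2\eta\sup|f|<\delta$. The indices $r$ of the successive positive values of $X_{n:n}$ have independent geometric increments with parameter $1/2$. So a.s.\ infinitely many of them are even and infinitely many are odd. On the other hand,
\[
\Big|\frac{K_f(n,n)}n-f(X_{n:n})\Big|\le\frac{2\sup|f|}n\sum_{i=1}^nI(X_i\ne0)\as2\eta\sup|f|<\delta .
\]
Thus $K_f(n,n)/n$ diverges a.s., and (ii) fails.
\end{proof}

The indicator of $(0,a)$ has as its left limit the indicator of $(0,a]$. Hence Theorem~\ref{weights} gives the following.

\begin{co}\label{interval}
For every strictly stationary $\X$, every $a>0$ and every $(k_n)$ satisfying \eqref{rank},
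\[
K(k_n,n,a)/n\as W(a):=\mu\big((\Gamma-a,\Gamma)\big)+I(p=0)\,\mu(\{\Gamma-a\}).
\]
\end{co}

\begin{rem}
We have $\mu((\Gamma-a,\infty))-W(a)=p-I(p=0)\mu(\{\Gamma-a\})$, and this vanishes a.s.\ exactly when \eqref{noatom} holds. So Corollary~\ref{interval} contains \eqref{old}. It also shows that \eqref{noatom} is necessary for the formula in \eqref{old}, although it plays no role in the existence of the limit.
\end{rem}

Under Condition~\ref{AC} the weight need not have any regularity.

\begin{tw}\label{borel}
Let $\X$ be strictly stationary and satisfy Condition~\ref{AC}.
\begin{description}
\item[(i)] For every bounded Borel function $h:\R^2\to\R$,
\[
\max_{1\le k\le n}\Big|\frac1n\sum_{i=1}^nh(X_{k:n},X_i)-\int h(X_{k:n},y)\,\mu(dy)\Big|\as0 .
\]
\item[(ii)] Suppose also that $\mu$ a.s.\ has a Lebesgue density and that \eqref{rank} holds. Then, for every Borel set $A$,
\[
K_A(k_n,n)/n\to\mu(\Gamma-A)\quad\text{a.s.\ on }\{\Gamma<\infty\}.
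\]
If $A$ has finite Lebesgue measure, then also $K_A(k_n,n)/n\to0$ a.s.\ on $\{\Gamma=\infty\}$.
\end{description}
\end{tw}

\begin{proof}
For (i), rescale $h$ and apply Lemma~\ref{key} with $U=\R$, $\phi_0=0$ and $\phi_1=1$.

For (ii), the function $x\mapsto\mu(x-A)$ is the convolution of an integrable function with a bounded one, so it is continuous. If $A$ has finite measure, this function tends to zero at infinity, as one sees by approximating the density in $L^1$ by bounded functions of compact support. Now use (i) and Lemma~\ref{order}.
\end{proof}

We turn to unbounded claims, for which $W(a)=0$. We measure the speed of convergence in terms of the observed order statistic. Let $F$ be a distribution function with infinite right endpoint, and let $g:\R\to[0,\infty)$ be continuous and non-decreasing. Define the lower semicontinuous function
\[
g_a(y)=\sup\{g(x):\ x\in\operatorname{supp}F,\ y<x<y+a\}.
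\]
If the support of $F$ contains a right half-line, then $g_a(y)=g(y+a)$ for large $y$.

\begin{tw}\label{speed}
Let $F$ and $g$ be as above, let $a>0$, and let $(k_n)$ satisfy \eqref{rank}.
\begin{description}
\item[(i)] If $\int g_a\,dF<\infty$, then for every strictly stationary $\X$ with marginal $F$,
\[
g(X_{k_n:n})\,K(k_n,n,a)/n\to0\quad\text{a.s.\ on }\{\Gamma=\infty\}.
\]
\item[(ii)] If $\int g_a\,dF=\infty$, then there is a strictly stationary, absolutely regular $\X$ with marginal $F$ such that
\[
\limsup_{n\to\infty}g(X_{k_n:n})\,K(k_n,n,a)/n=\infty\quad\text{a.s.}
\]
\end{description}
\end{tw}

\begin{proof}
(i) Almost surely all claims lie in $\operatorname{supp}F$. Every $X_i$ counted by $K(k_n,n,a)$ then satisfies $g_a(X_i)\ge g(X_{k_n:n})$. On $\{\Gamma=\infty\}$, for each integer $r$ and all large $n$, it also exceeds $r$. Hence, by the ergodic theorem,
\[
\limsup_{n\to\infty}\frac{g(X_{k_n:n})K(k_n,n,a)}n\le\lim_{n\to\infty}\frac1n\sum_{i=1}^ng_a(X_i)I(X_i>r)=\int_{(r,\infty)}g_a\,d\mu .
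\]
Since $\E\int g_a\,d\mu<\infty$, the right side tends to zero a.s.\ as $r\to\infty$.

(ii) We construct a regime-switching sequence in four steps.

\emph{Step 1: a partition of the line.} Given $z_1<z_2<\cdots\to\infty$, put $C_0=(-\infty,z_1)$ and $C_j=[z_j,z_{j+1})$ for $j\ge1$. Say that $y$ \emph{sees} the index $j\ge1$ if $F(C_j)>0$ and $z_{j+1}-a\le y<z_j$. In that case
\begin{equation}\label{sees}
x-a<y<x\quad\text{for all }x\in C_j .
\end{equation}
Let $G(y)$ be the maximum of $g(z_j)$ over the finitely many $j$ seen by $y$. We claim that the $z_j$ can be chosen so that $F(C_0)>0$ and $\int G\,dF=\infty$.

The function $g_a$ is bounded on every left half-line. So we can find $t_1<t_1'<t_2<t_2'<\cdots$ with
\[
F((-\infty,t_1))>0,\qquad t_{r+1}>t_r'+a,\qquad\int_{[t_r,t_r']}g_a\,dF>1 .
\]
Take $z_1=t_1$ and divide each $[t_r,t_{r+1})$ into equal cells. For $y\in[t_r,t'_r]$, the value $G(y)$ depends only on the division of this one interval. If $x\in\operatorname{supp}F\cap(y,y+a)$, then some cell of positive mass lies within two mesh widths of $x$. As $g$ is continuous, it follows that $\liminf G(y)\ge g_a(y)$ when the mesh tends to zero. By Fatou's lemma, a fine enough division gives $\int_{[t_r,t'_r]}G\,dF\ge1$. This proves the claim.

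\emph{Step 2: a decomposition of $F$.} For $j\ge1$, let $D_j$ be the set of $y$ for which $j$ is the largest index seen. Let $D_0$ be the set of $y$ that see no index. Define
\[
F_0=\tfrac12\big(F|_{C_0}+F|_{C_0\cap D_0}\big),\qquad F_j=\tfrac12\big(F|_{C_j}+F|_{C_j\cap D_0}+F|_{D_j}\big),\quad j\ge1,
\]
and $\theta_j=F_j(\R)$. Then $\sum_{j\ge0}F_j=F$, $\theta_0>0$, and $F_j$ is carried by $(-\infty,z_{j+1})$. For $j\ge1$ put
\[
c_j=g(z_j)F(D_j),\qquad b_j=\frac{c_j}{1+c_1+\cdots+c_j},
\]
and let $\mathcal J=\{j:c_j>0\}$. Since $\sum c_j=\int G\,dF=\infty$, the Abel--Dini theorem gives $\sum b_j=\infty$. Moreover $c_j/b_j\to\infty$ along $\mathcal J$. For $j\in\mathcal J$, both $F(C_j)$ and $F(D_j)$ are positive.

\emph{Step 3: the sequence.} Let $w_0=1$, and let $w_1,w_2,\ldots$ be positive integers to be chosen below. Put $\bar w=(\sum_j\theta_j/w_j)^{-1}$, so that $1\le\bar w\le1/\theta_0$. The claims come in independent cycles. A cycle has type $j$ with probability $\bar w\theta_j/w_j$, and it then consists of $w_j$ independent claims with law $F_j/\theta_j$. The mean length of a cycle is $\bar w$. Cycles $1,2,\ldots$ are preceded by an initial cycle, which has type $j$ with probability $\theta_j$ and then has a length uniform on $\{1,\ldots,w_j\}$.

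The type and the remaining length of the current cycle form a stationary Markov chain on a countable set. It is irreducible, and it is aperiodic because $w_0=1$. Such a chain is absolutely regular (Bradley 2005, Section~3). The claims are coordinatewise functions of this chain and of an independent sequence of independent uniform rv's. Hence $\X$ is stationary and absolutely regular, with marginal $\sum F_j=F$.

For $j\in\mathcal J$ put $v_j=\lceil b_jw_j/\theta_j\rceil$, and for all $j\ge0$ put $V_j=\max\{v_l:l\in\mathcal J,\ l\le j\}$. Call a cycle of type $j\in\mathcal J$ \emph{full} if it has at least $w_jF(C_j)/(4\theta_j)$ claims in $C_j$ and at least $w_jF(D_j)/(4\theta_j)$ claims in $D_j$. We choose the $w_j$ successively, so large that $w_j\ge V_{j-1}$ and, when $j\in\mathcal J$,
\begin{description}
\item[(a)] $b_jw_j/\theta_j\ge\max(1,2V_{j-1})$;
\item[(b)] a cycle of type $j$ is full with probability at least $1/2$;
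\item[(c)] $n-k_n<w_jF(C_j)/(4\theta_j)$ for all $n\le n_j:=4b_jw_j/(\theta_0\theta_j)$.
\end{description}
Requirement (b) can be met by the law of large numbers. Requirement (c) can be met because $\max_{n\le N}(n-k_n)=o(N)$.

\emph{Step 4: divergence.} For $j\in\mathcal J$, let $B_j$ be the event that one of the cycles numbered $V_{j-1}+1,\ldots,v_j$ is a full cycle of type $j$. These events are independent. By (a), at least $b_jw_j/(2\theta_j)$ cycles are involved. By (b), each of them succeeds with probability at least $\theta_j/(2w_j)$. Thus $\PP(B_j)\ge1-e^{-b_j/4}$, and a.s.\ infinitely many $B_j$ occur.

Type $l$ appears among cycles $1,\ldots,V_{l-1}$ with probability at most $V_{l-1}\bar w\theta_l/w_l\le\bar w\theta_l$, which is summable. Hence, a.s.\ for all large $j\in\mathcal J$, the initial cycle and cycles $1,\ldots,v_j$ all have type at most $j$. By the strong law of large numbers and (a), their total length is a.s.\ at most $2\bar wv_j\le n_j$ for all large $j\in\mathcal J$.

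Take such a $j$ for which $B_j$ occurs, and let $n$ be the time at which the full cycle ends. Then $V_{j-1}<n\le n_j$. All of $X_1,\ldots,X_n$ are smaller than $z_{j+1}$, and by (c) more than $n-k_n$ of them lie in $C_j$. Therefore $X_{k_n:n}\in C_j$. By \eqref{sees}, every claim in $D_j$ is counted by $K(k_n,n,a)$. Consequently
\[
\frac{g(X_{k_n:n})K(k_n,n,a)}n\ge\frac{g(z_j)\,w_jF(D_j)}{4\theta_jn_j}=\frac{\theta_0\,c_j}{16\,b_j},
\]
and the right side tends to infinity along $\mathcal J$.
\end{proof}

For example, every stationary ergodic sequence of standard exponential claims satisfies
\[
K(k_n,n,a)/n=o\big(X_{k_n:n}^{1+\delta}\,e^{-X_{k_n:n}}\big)\quad\text{a.s.}
\]
for each $\delta>0$. For $\delta=0$, there is an absolutely regular sequence of such claims for which even the corresponding $O$-estimate fails.

\section{Random sample size}\label{sec4}

Let $N(t)$ be the number of claims registered up to time $t$. It may depend on $\X$ in any way. Counts and sums over an empty sample are zero.

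\begin{tw}\label{random}
Let $\X$ be strictly stationary and let $(k_n)$ satisfy \eqref{rank}. Suppose that $c(t)\to\infty$ and that $N(t)/c(t)\to Z$ a.s.\ (in probability), where $Z$ is a finite rv. If a bounded Borel function $f$ has left limits on $(0,\infty]$, then
\[
K_f(k_{N(t)},N(t))/c(t)\to ZW_f\quad\text{a.s.\ (in probability).}
\]
In particular, $K(k_{N(t)},N(t),a)/c(t)\to ZW(a)$ in the same sense. If $\X$ satisfies the assumptions of Theorem~\ref{borel}{\rm(ii)} and $\Gamma<\infty$ a.s., then likewise $K_A(k_{N(t)},N(t))/c(t)\to Z\mu(\Gamma-A)$ for every Borel set $A$.
\end{tw}

\begin{proof}
In each case Section~\ref{sec3} provides rv's $Y_n$, with $Y_0=0$, such that $Y_n/n$ tends a.s.\ to a finite rv $W$. For $\varepsilon>0$, the rv $M_\varepsilon=\sup_{n\ge0}(|Y_n-nW|-\varepsilon n)$ is a.s.\ finite, and
\[
\Big|\frac{Y_{N(t)}}{c(t)}-W\frac{N(t)}{c(t)}\Big|\le\varepsilon\frac{N(t)}{c(t)}+\frac{M_\varepsilon}{c(t)} .
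\]
Let $t\to\infty$ and then $\varepsilon\to0$.
\end{proof}

We next consider the total value of the counted claims,
\[
S(k,n,a)=\sum_{i=1}^nX_i\,I(X_{k:n}-a<X_i<X_{k:n}).
\]
For $\Gamma=\infty$, Dembi\'nska and Buraczy\'nska (2019, Theorem~4.4) showed that $S(k_n,n,a)=o(nX_{k_n:n})$ a.s. Theorem~\ref{speed} tells us when the factor $X_{k_n:n}$ can be removed.

\begin{tw}\label{total}
Let $a>0$ and let $(k_n)$ satisfy \eqref{rank}.
\begin{description}
\item[(i)] For every strictly stationary $\X$, a.s.\ on $\{\Gamma<\infty\}$,
\[
S(k_n,n,a)/n\to\int_{(\Gamma-a,\Gamma)}y\,\mu(dy)+I(p=0)(\Gamma-a)\,\mu(\{\Gamma-a\}).
\]
\item[(ii)] If $\X$ is strictly stationary and $\E X_1^+<\infty$, then $S(k_n,n,a)/n\to0$ a.s.\ on $\{\Gamma=\infty\}$.
\item[(iii)] If $F$ is continuous and $\int x^+\,F(dx)=\infty$, then some strictly stationary, absolutely regular sequence with marginal $F$ has $\limsup_n S(k_n,n,a)/n=\infty$ a.s.
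\end{description}
\end{tw}

\begin{proof}
We have $S(k,n,a)=X_{k:n}K(k,n,a)-K_f(k,n)$ with $f(d)=d\,I(0<d<a)$. So (i) follows from Theorem~\ref{weights} and Lemma~\ref{order}.

As in Li and Pakes (2001), $S(k,n,a)$ lies between $(X_{k:n}-a)K(k,n,a)$ and $X_{k:n}K(k,n,a)$. Apply Theorem~\ref{speed} with $g(x)=x^+$. The bound $g_a(y)\le y^++a$ gives (ii). The points $y\in\operatorname{supp}F$ for which $(y,y+a)$ misses the support are at mutual distance at least $a$, so they form a countable set. For continuous $F$ we therefore have $g_a(y)\ge y^+$ for $F$-almost every $y$. This gives (iii).
\end{proof}

The proof of Theorem~\ref{random} carries the limits in (i) and (ii) over to $N(t)$ claims as well.

\section{Examples}\label{sec5}

We first identify sequences to which Theorem~\ref{borel} applies. We then show that Condition~\ref{AC} cannot be dropped from it. Below, $F$ is the law of $X_1$.

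\subsection{Sequences for which the boundary plays no role}

We write $\MI$ for mutual information. For the chain rule and the other standard properties used below, see Pinsker (1964).

\begin{tw}\label{criteria}
A strictly stationary sequence satisfies Condition~\ref{AC} in each of the following cases.
\begin{description}
\item[(i)] For some $\ell$ and some non-random sigma-finite measure $\lambda$, both $\pi^+_\ell$ and $\pi^-_\ell$ are a.s.\ absolutely continuous with respect to $\lambda$. In this case also $\mu\ll\lambda$ a.s.
\item[(ii)] $\MI\big(X_0;(X_{-1},X_{-2},\ldots)\big)<\infty$.
\item[(iii)] The sequence is absolutely regular.
\end{description}
\end{tw}

\begin{proof}
(i) The measure $\mu=\E(\pi^\pm_\ell|\II)$ is absolutely continuous with respect to $\lambda$. Let $m$ be a density that is jointly measurable with respect to $\II$ and the Borel sets. Then $\E\pi^\pm_\ell(\{m=0\})=\E\mu(\{m=0\})=0$. On $\{m>0\}$ the measures $\lambda$ and $\mu$ are equivalent. Hence $s^\pm_\ell=0$ a.s.

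(ii) Let $H_n$ be the relative entropy of the law of $(X_1,\ldots,X_n)$ with respect to $F^{\otimes n}$. By the chain rule and stationarity, the $H_n$ are finite and
\[
\MI\big(X_0;(X_{-1},\ldots,X_{-n})\big)=H_{n+1}-H_n=\MI\big(X_0;(X_1,\ldots,X_n)\big).
\]
Letting $n\to\infty$, we see that $X_0$ also has finite mutual information with its future. Finite mutual information makes the joint law absolutely continuous with respect to the product of the marginals. So (i) applies with $\ell=1$ and $\lambda=F$.

(iii) Here $\mu=F$, and $\E\|s^\pm_\ell\|\le\E\sup_B|\pi^\pm_\ell(B)-F(B)|\le\beta(\ell)\to0$.
\end{proof}

Part (i) covers every stationary sequence with a discrete marginal. With $\lambda$ the Lebesgue measure, it covers every stationary Gaussian sequence whose one-step prediction error is positive, since this error is the same in both directions of time.

Part (ii) covers causal linear processes $X_n=\sum_{r\ge0}\psi_r\xi_{n-r}$ with $\psi_0\ne0$ and $\sum\psi_r^2<\infty$, when the innovations are independent, identically distributed and centered, with finite variance and a bounded density. Indeed, the mutual information in (ii) is at most $\MI(X_0;(\xi_{-1},\xi_{-2},\ldots))$. This is the difference of the differential entropies of $X_0$ and $\psi_0\xi_0$, and both are finite. No further decay of the $\psi_r$ is needed.

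\subsection{Random scaling and contamination}

Let $\X$ be ergodic with finite right endpoint $\gamma$, and let it satisfy Theorem~\ref{criteria}(i) with $\lambda$ the Lebesgue measure. Put $R_n=U+VX_n$, where $(U,V)$ is independent of $\X$ and $V>0$. Given $(U,V)$ and the remote past or future of $\X$, the claim $R_0$ has a density. It therefore has a density given only the remote past or future of $(R_n)$. So Theorem~\ref{borel}(ii) applies to $(R_n)$, and for every Borel set $A$ and all ranks satisfying \eqref{rank},
\[
\frac1n\sum_{i=1}^nI(R_{k_n:n}-R_i\in A)\as F(\gamma-V^{-1}A).
\]
The limit is in general random.

Theorem~\ref{main} is also informative when Condition~\ref{AC} fails. Let $(Y'_n)$ be any stationary ergodic sequence with marginal $F'$. Obtain $\X$ by replacing each $Y'_n$, independently with probability $\theta$, by an independent claim with law $G$. Then $\X$ is ergodic and $\mu=\theta G+(1-\theta)F'$. Each $\pi^\pm_\ell$ is the sum of $\theta G$ and a random measure with mean $(1-\theta)F'$. Hence $\sigma^\pm\le(1-\theta)F'$. If $\Gamma<\infty$, the bound in \eqref{new} is at most $(1-\theta)F'(\Gamma-\partial A)$, whatever mass $G$ gives to the boundary.

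\subsection{Markov chains}

For ergodic Markov chains, Condition~\ref{AC} is necessary and sufficient for the conclusion of Theorem~\ref{borel}(i). The zero--one alternative in the proof is a classical one in the theory of recurrent chains (see Orey 1971), and we include the short argument.

\begin{tw}\label{markov}
Let $\X$ be a strictly stationary and ergodic Markov chain.
\begin{description}
\item[(i)] If for some $\ell\ge1$ the law of $(X_0,X_\ell)$ is not singular with respect to $F\otimes F$, then Condition~\ref{AC} holds.
\item[(ii)] Otherwise there is a Borel function $h:\R^2\to\{0,1\}$ such that, a.s.\ for all $1\le k\le n$,
\[
\sum_{i=1}^nh(X_{k:n},X_i)\ge n-1\quad\text{and}\quad\int h(X_{k:n},y)\,F(dy)=0 .
\]
\end{description}
\end{tw}

\begin{proof}
(i) Let $P$ be the transition kernel. Let $s_\ell(x,\cdot)$ be the part of $P^\ell(x,\cdot)$ that is singular with respect to $F$, and let $u_\ell(x)$ be its mass. Since $FP=F$, the kernel preserves absolute continuity with respect to $F$. Hence
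\[
u_{\ell+m}(x)\le\int u_m(y)\,s_\ell(x,dy).
\]
It follows that $u_\ell$ decreases to a function $u$ with $u(x)\le\int u(y)s_\ell(x,dy)\le P^\ell u(x)$. Integrating with respect to $F$ shows that $u=Pu$ almost everywhere. By ergodicity, $u$ equals a constant $c$ almost everywhere.

For $F$-almost every $x$ we have $P^\ell(x,\{u\ne c\})=0$ for all $\ell$, and so $c\le c\,u_\ell(x)$. Thus $c\le c^2$, that is, $c\in\{0,1\}$.

The singular part of the law of $(X_0,X_\ell)$ with respect to $F\otimes F$ has mass $\int u_\ell\,dF$. By the Markov property, in both directions of time, this mass equals $\E\|s^+_\ell\|$ and $\E\|s^-_\ell\|$. Hence $\E\|\sigma^\pm\|=c$. Under the assumption of (i) we have $c<1$, so $c=0$.

(ii) There is a symmetric Borel set $\Delta$ of $F\otimes F$-measure zero that carries the laws of all the pairs $(X_0,X_\ell)$, $\ell\ge1$. Let $h$ be its indicator. Almost surely $h(X_j,X_i)=1$ for all $i\ne j$. By Fubini's theorem, a.s.\ $\int h(X_j,y)F(dy)=0$ for all $j$.
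\end{proof}

We do not claim that Condition~\ref{AC} is necessary for non-Markov sequences, or when only functions of $X_{k:n}-X_i$ are admitted. Our last result shows that such functions can nevertheless fail badly, even under fast mixing.

\begin{tw}\label{counter}
For each $0<\varrho<1$ there are a bounded, strictly stationary Markov chain with a continuous marginal and a Borel set $A$ with the following properties. The maximal correlation between $\mathcal P_0$ and $\mathcal Q_\ell$ is $\varrho^\ell$, so the chain is strongly mixing at an exponential rate. Yet, a.s.\ for all ranks $1\le k_n\le n$,
\[
\liminf_{n\to\infty}K_A(k_n,n)/n=0,\qquad\limsup_{n\to\infty}K_A(k_n,n)/n=1,
\]
and $F(X_{k_n:n}-A)=0$ for all $n$. In particular, under \eqref{rank} both sides of \eqref{new} equal $1$.
\end{tw}

\begin{proof}
Let $(Z^{(r)}_n)_n$, $r\ge1$, be independent stationary Markov chains on $\{0,1\}$, each of which changes state with probability $(1-\varrho)/2$. Put
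\[
X_n=\sum_{r\ge1}4^{-r}Z^{(r)}_n .
\]
The digits are determined by $X_n$, so $\X$ is a Markov chain, and its marginal is continuous. Each digit chain has maximal correlation $\varrho^\ell$ at distance $\ell$. The maximal correlation for an independent family is the supremum of the individual ones (the Cs\'aki--Fischer theorem; see Bradley 2005, Section~5). This proves the mixing assertion.

A real number has at most one expansion $\sum_r4^{-r}e_r$ with $e_r\in\{-1,0,1\}$. By the strong law of large numbers, the non-zero digits of $X_j-X_i$ a.s.\ have limiting frequency $(1-\varrho^{|i-j|})/2$. So the difference of two claims reveals their distance in time.

Let $L$ be the set of integers in $\bigcup_{r\ge1}((2r)!,(2r+1)!]$. Let $A$ be the Borel set of numbers having an expansion in which the non-zero digits have frequency $(1-\varrho^d)/2$ for some $d\in L$. If $X_{k:n}=X_j$ with $j\le n$, then a.s.
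\[
K_A(k,n)=\#\{i\le n:|i-j|\in L\}.
\]
For $n=(2r+1)!$ this is at least $n-2\,(2r)!-1$. For $n=(2r+2)!$ it is at most $2\,(2r+1)!$. Both bounds hold whatever $j$ is, which gives the lower and upper limits.

Finally, if $Y$ has law $F$ and is independent of $X_j$, then the non-zero digits of $X_j-Y$ a.s.\ have frequency $1/2$. Hence a.s.\ $F(X_j-A)=0$ for all $j$. The left side of \eqref{new} is thus $1$, and the right side cannot exceed $1$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Aaronson, J., Burton, R., Dehling, H., Gilat, D., Hill, T., Weiss, B. (1996). Strong laws for $L$- and $U$-statistics. \emph{Trans. Amer. Math. Soc.} 348, 2845--2866.
\item Balakrishnan, N., Stepanov, A. (2005). A note on the number of observations near an order statistic. \emph{J. Statist. Plann. Inference} 134, 1--14.
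\item Bradley, R.C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probab. Surv.} 2, 107--144.
\item Buraczy\'nska, A., Dembi\'nska, A. (2018). A strong ergodic theorem for extreme and intermediate order statistics. \emph{J. Math. Anal. Appl.} 460; arXiv:1704.08391.
\item Daly, F. (2025). Approximations for the number of maxima and near-maxima in independent data. arXiv:2505.06088.
\item Dellacherie, C., Meyer, P.-A. (1982). \emph{Probabilities and Potential B}. North-Holland, Amsterdam.
\item Dembi\'nska, A. (2012). Limit theorems for proportions of observations falling into random regions determined by order statistics. \emph{Aust. N. Z. J. Stat.} 54, 199--210.
\item Dembi\'nska, A. (2017). An ergodic theorem for proportions of observations that fall into random sets determined by sample quantiles. \emph{Metrika} 80, 319--332.
\item Dembi\'nska, A., Buraczy\'nska, A. (2019). The long-term behavior of number of near-maximum insurance claims. arXiv:1904.03169.
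\item Gy\"orfi, L. (1981). Strong consistent density estimate from ergodic sample. \emph{J. Multivariate Anal.} 11, 81--84.
\item Gy\"orfi, L., Masry, E. (1990). The $L_1$ and $L_2$ strong consistency of recursive kernel density estimation from dependent samples. \emph{IEEE Trans. Inform. Theory} 36, 531--539.
\item Hashorva, E. (2003). On the number of near-maximum insurance claim under dependence. \emph{Insurance Math. Econom.} 32, 37--49.
\item Li, Y., Pakes, A.G. (2001). On the number of near-maximum insurance claims. \emph{Insurance Math. Econom.} 28, 309--323.
\item Mourier, E. (1953). \'El\'ements al\'eatoires dans un espace de Banach. \emph{Ann. Inst. H. Poincar\'e} 13, 161--244.
\item Nagaraja, H.N., Bharath, K., Zhang, F. (2015). Spacings around an order statistic. \emph{Ann. Inst. Statist. Math.} 67; arXiv:1702.05910.
\item Orey, S. (1971). \emph{Lecture Notes on Limit Theorems for Markov Chain Transition Probabilities}. Van Nostrand Reinhold, London.
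\item Pakes, A.G., Steutel, F.W. (1997). On the number of records near the maximum. \emph{Austral. J. Statist.} 39, 179--192.
\item Pinsker, M.S. (1964). \emph{Information and Information Stability of Random Variables and Processes}. Holden-Day, San Francisco.
\end{list}

\end{document}
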